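# NEURAL NETWORKS: HOW MANY LOGISTIC NEURONS REPLACE A SCALE-OPTIMAL ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreinovich and Quintana showed that shift-invariant optimality criteria select the logistic neuron, while scale-invariant criteria select the neurons $y^\alpha/(1+y^\alpha)$. We ask how many neurons of the first kind, connected in series, imitate one neuron of the second kind with accuracy $\varepsilon$. There are three regimes. For $\alpha<1$ no number suffices, for $\alpha=1$ the number has exact order $1/\varepsilon$, and for every $\alpha>1$ it is $O(\log(1/\varepsilon))$.

Both upper bounds extend to general sigmoids, with $\alpha$ replaced by a conformal invariant. In particular, a logistic chain of any length can be compressed to $N$ neurons with error at most $C/N$ times its range, where $C$ is an absolute constant. This order cannot be improved, even if fractionally-linear rescalings are free.

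## 1. FORMULATION OF THE PROBLEM.

[Kreinovich Quintana 1991] gives two answers to the question of which non-linearity is best. Under a shift-invariant criterion, the bounded optimal functions are, up to linear changes of input and output,
$$s_0(y)=\frac1{1+e^{-y}}.$$
Under a scale-invariant criterion they are
$$f_\alpha(y)=\frac{y^\alpha}{1+y^\alpha},\qquad y>0.$$
The second list contains Munro's function $f_1$ and the Cauchy function $1-f_2$. The same paper observes that the two answers are incompatible.

Suppose that we have built logistic neurons, and our task turns out to call for $f_\alpha$. We can try to imitate $f_\alpha$ by passing the signal through several logistic neurons in succession. How many do we need?

*Why connect them in series?* The signal then stays a single number, so the network does not become wider. Such chains also arise in Section 4.4 of the same paper, where logistic transformations of a weight alternate with training steps.

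*Where is the difficulty?* In a sum of neurons, one term can cancel the error of another. In a chain, every neuron distorts the cross ratio in the same direction, and nothing can be subtracted. We will show that cancellation to high order is nevertheless possible when $\alpha>1$.

## 2. WHAT IS KNOWN.

Sums of logistic neurons approximate analytic functions at a geometric rate [Mhaskar 1996], so for sums there is no threshold in $\alpha$. Chains of leaky ReLU neurons approximate all continuous monotone functions, with length $O(1/\varepsilon)$ for smooth strictly monotone ones [Duan et al. 2022]. Chains of analytic neurons approximate the step function [Shin et al. 2025].

The link between compositions of real maps and univalent functions goes back to Loewner (see [Loewner 1964]). Cross-ratio inequalities and maps with univalent inverses (the Epstein class) are standard in one-dimensional dynamics [de Melo van Strien 1993]. The mere possibility or impossibility of approximation belongs to this circle of ideas, and we claim no novelty for it. Our subject is the number of neurons.

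The closest quantitative work concerns the zipper algorithm of Kühnau and Marshall, which approximates a conformal map by a composition of slit maps. [Marshall Rohde 2007] bounds the error of one variant, up to the boundary, by powers of the mesh size. Our construction is of the same type, and we borrow their use of Jørgensen's theorem. We know of no earlier bound for logistic chains that is exponential in the length, or that is sharp and independent of the target.

## 3. WHAT WE PROPOSE

### 3.1. Motivation of the definitions.

Changes of units and biases are absorbed into the weights, so we count only non-linear elements. We do not restrict the weights. We measure the error in the uniform norm, first on an interval that avoids the singular point $y=0$ of $f_\alpha$. The whole line is treated in Section 4.2.

### 3.2. Definitions and the main result.

By a *logistic neuron* we mean a function $a+b\,s_0(Ky+l)$. By a *chain of length $N$* we mean a composition of $N$ logistic neurons. For a function $f$ on an interval $I$, put
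$$E_N(f,I)=\inf_h\ \sup_{y\in I}|f(y)-h(y)|,$$
where $h$ runs over the chains of length at most $N$.

**THEOREM 1.** *Let $I\subset(0,\infty)$ be a non-degenerate compact interval and let $\alpha>0$. There are constants $c,C>0$, depending on $I$ and $\alpha$, such that for all $N\ge1$:*

- *if $\alpha<1$, then $E_N(f_\alpha,I)\ge c$;*
- *if $\alpha=1$, then $c/N\le E_N(f_\alpha,I)\le C/N$;*
- *if $\alpha>1$, then $E_N(f_\alpha,I)\le Ce^{-cN}$.*

*Comments.* 1. Munro's function is a fractionally-linear map, a mere rescaling in the sense of Kreinovich and Quintana. Yet it is exponentially more expensive to imitate than the Cauchy function.

2. We do not prove a matching lower bound for $\alpha>1$.

(All proofs are collected in Section 5.)

## 4. IMITATION OF OTHER SIGMOIDS: RELATED RESULTS

### 4.1. What plays the role of $\alpha$ in general?

**Definitions.** By a *sigmoid* we mean a continuous non-decreasing function $f:\mathbb R\to[0,1]$ that has limits $0$ and $1$ at $\mp\infty$ and is strictly increasing where $0<f<1$. A function is *univalent* if it is holomorphic and one-to-one. By the *index* of $f$ we mean the supremum of those $\alpha$ for which $\psi=f^{-1}\circ s_0$ extends to a univalent function on the strip $|\operatorname{Im}u|<\pi\alpha$. If there are none, the index is $0$.

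Extend $f_\alpha$ by zero to $y\le0$. Then $\psi(u)=e^{u/\alpha}$, so $f_\alpha$ has index $\alpha$. The logistic function has index $\infty$.

**THEOREM 2.** *Let $f$ be a sigmoid of index $\alpha>1$. For all large $N$ there are chains $h_N$ of length at most $N$ with the following properties.*

1. *At the point where $f=1/2$, the derivatives of $h_N$ and $f$ agree up to order $\lfloor c_*\min(\alpha-1,1)N\rfloor$, where $c_*>0$ is an absolute constant.*
2. *On each compact interval where $0<f<1$, we have $|f-h_N|\le Ce^{-cN}$, with $c,C>0$ independent of $N$.*

*Comment.* A chain of length $N$ has only $2N+2$ essential parameters, so the order of contact is a fixed fraction of their number.

### 4.2. A bound that does not depend on the sigmoid.

**THEOREM 3.** *There is an absolute constant $C$ such that $E_N(f,\mathbb R)\le C/N$ for every sigmoid $f$ of index at least $1$ and every $N\ge1$.*

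**COROLLARY.** *Let $f$ be a bounded composition of any number of linear functions, logistic functions and functions $f_\alpha$ with $\alpha\ge1$. Then $E_N(f,\mathbb R)\le C(\sup f-\inf f)/N$.*

*Comment.* The order $1/N$ is sharp already for logistic chains. By Theorem 3, some chain of length $O(N)$ is within $c/(2N)$ of $f_1$. By Theorem 1, its distance from every chain of length $N$ is then at least $c/(2N)$.

### 4.3. What if rescalings are free?

By a *rescaled chain of length $N$* on $I$ we mean a composition of $N$ logistic neurons and any number of fractionally-linear maps, none of which meets its pole for an input in $I$. Now $f_1$ costs nothing, but the worst case is unchanged.

**THEOREM 4.** *There is $c>0$ such that every rescaled chain $h$ of length $N\ge1$ on $[-1,1]$ satisfies*
$$\max_{|y|\le1}\Big|h(y)-\frac y{\sqrt{1+y^2}}\Big|\ge\frac cN.$$

*Comment.* The corresponding sigmoid has $\psi(u)=\sinh(u/2)$ and index $1$, so Theorem 3 gives the matching upper bound.

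## 5. PROOFS.

Since $2s_0(y)-1=\tanh(y/2)$, we write neurons in terms of $\tanh$. This function is odd, so all neurons of an increasing chain can be taken increasing. The letters $c,C$ denote positive constants that may change from line to line.

**Proof of Theorem 1.** The upper bounds are special cases of Theorems 2 and 3, proved below. For the lower bounds we use the cross ratio
$$\chi(x)=\frac{(x_3-x_1)(x_4-x_2)}{(x_3-x_2)(x_4-x_1)},\qquad \log\chi(x)=\int_{x_1}^{x_2}\!\int_{x_3}^{x_4}\frac{ds\,dt}{(s-t)^2}.$$
Put $k(t)=\log(\sinh t/t)$. Then $k''(t)=t^{-2}-\sinh^{-2}t$ lies between $c/(1+t^2)$ and $1/3$. A change of variables gives
$$\log\chi(u)-\log\chi(\tanh u)=\int_{u_1}^{u_2}\!\int_{u_3}^{u_4}k''(s-t)\,ds\,dt>0.\tag{1}$$

Fix four equally spaced points $y=(y_1,\dots,y_4)$ in $I$. Let a chain $h$ be within $\varepsilon$ of $f_\alpha$. We may assume that $\varepsilon$ is small. Then $h$ is increasing, and $\log\chi(h(y))=\log\chi(f_\alpha(y))+O(\varepsilon)$.

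1. In the coordinate $\log y$, the integrand for $\log\chi(f_\alpha(y))$ is $(\alpha/2)^2/\sinh^2(\alpha(s-t)/2)$. It decreases strictly in $\alpha$, and $f_1$ preserves $\chi$. So for $\alpha<1$ the function $f_\alpha$ increases $\chi$, while $h$ decreases it by (1). Hence $\varepsilon\ge c$.

2. Let $\alpha=1$. Let $\ell_i=u_4-u_1$, where $u_1,\dots,u_4$ are the arguments of the $i$-th $\tanh$. Since $|\tanh''/\tanh'|\le2$, this neuron changes the logarithm of the ratio of any two of the three gaps by at most $2\ell_i$. The function $f_1$ makes the gaps unequal, so $\sum\ell_i\ge\beta$ for some $\beta\in(0,1]$ depending only on $I$.

Let $n$ be the first index with $\sum_{i\le n}\ell_i\ge\beta$. For $i\le n$, the gaps entering the $i$-th neuron are within a factor $e^2$ of each other. Thus (1) is at least $c\min(\ell_i,1)^2$ for this neuron. By the Cauchy–Schwarz inequality,
$$C\varepsilon\ge c\sum_{i\le n}\min(\ell_i,1)^2\ge c\beta^2/N.$$
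Q.E.D.

**Chains as conformal maps.** Let $\mathbb H$ be the upper half-plane and $\mathbb D$ the unit disc. For an open interval $J$, put $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$. The function
$$j(z)=2z/(1+z^2)$$
maps $\mathbb D$ conformally onto $\mathbb C_{(-1,1)}$. Call a chain *normalized* if it is increasing with range $(-1,1)$.

For $K>0$, the function $\tanh(Kx+l)$ maps the strip $|\operatorname{Im}x|<\pi/(2K)$ conformally onto $\mathbb C_{(-1,1)}$ and preserves the sign of the imaginary part. It has a simple pole where $Kx+l=i\pi/2$. By induction, every normalized chain $h$ has the following properties.

- Its inverse is univalent on $\mathbb C_{(-1,1)}$. The image $\Omega$ contains $\mathbb R$ and is symmetric about it.
- It maps $D=\Omega\cap\mathbb H$ conformally onto $\mathbb H$.
- As $x\to\infty$ in $\mathbb H$, the point $h^{-1}(x)$ tends to a point $p\in\mathbb H\cap\partial D$, at which $h$ has a simple pole. We call $p$ the *tip*.

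Put $M=\operatorname{Im}h$ on $D$. For $q\in D$, define the compact *horodisc*
$$S(q)=\{w\in D:M(w)\ge M(q)\}\cup\{p\}.$$
Choose $K>0$ and real $l$ with $Kh(q)+l=i\pi/2$, and normalize the chain $\tanh(Kh+l)$. The new chain has domain $D\setminus S(q)$ and tip $q$. We call this operation *extending the chain to $q$*.

Koebe's one-quarter theorem gives
$$M\le2\operatorname{dist}(\cdot,\partial D)\,|h'|,\qquad G\le2\operatorname{dist}(\cdot,\partial\Omega)\,|\nabla G|\tag{2}$$
for every Green function $G$ of $\Omega$. We also use Jørgensen's theorem: a round disc contained in a simply connected proper subdomain of $\mathbb C$ is convex in the hyperbolic metric of that domain (see [Marshall Rohde 2007, Appendix]).

Our first lemma is a planar relative of the tangent-ball estimate in [Ancona 1979].

**LEMMA 1.** *Suppose that the open disc $\Delta$ with center $w_0$ and radius $t$ lies in $D$, and that $p\in\partial\Delta$. Then $|w-p|\le27t$ on $S(w_0)$.*

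**Proof.** Extend $M$ by zero outside $D$. It is then continuous and subharmonic on the Riemann sphere minus $p$. Near $p$ we have $h(w)=\gamma/(w-p)+O(1)$. Since $M>0$ on $\Delta$, the function $\operatorname{Im}(\gamma/(w-p))$ is constant on $\partial\Delta$ and smaller outside. So $M$ is bounded outside $\Delta$.

Let $w^*$ be the reflection of $w$ in $\partial\Delta$. The function $M(w^*)-M(w)$ is subharmonic and bounded above in $\Delta$, and it vanishes on $\partial\Delta\setminus\{p\}$. Hence it is non-positive. With Harnack's inequality, this gives
$$M(w)\le3M(w_0)\quad\text{whenever }|w-w_0|\ge2t.$$

Now let $w\in D$ and $|w-p|>27t$. The curve $h^{-1}(h(w)+is)$, $s\ge0$, tends to $p$. Follow it to the first point $w'$ with $|w'-p|=3t$. By (2), along this curve $d\log M\ge|dw|/(2|w-p|)$. Therefore $3M(w)<M(w')\le3M(w_0)$. Q.E.D.

**LEMMA 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\phi$ be univalent in $\mathbb D$ and real on $(-1,1)$, with $\phi'(0)>0$. Let $m\ge1$ be an integer and let $0<\delta\le c_0/m$. Then some normalized chain $h$ of length at most $C_0/\delta$ satisfies*
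$$h(\phi(z))=j\big(ze^{\delta+R(z)}\big),\qquad|R(z)|\le2\delta\,(e^{2\delta}|z|)^m$$
*for all real $z$ with $|z|\le e^{-2\delta}$, where $R$ is real-valued.*

**Proof.** The plan is to build a wall of horodiscs just inside the boundary of $\phi(\mathbb D)$ (parts 1–3). We then find how the chain responds to displacements of the wall and of its end (parts 4 and 5). Finally, we choose displacements that cancel the low harmonics of the error exactly (part 6). A similar topological passage from approximate to exact moment conditions is used for spherical designs in [Bondarenko et al. 2013].

Let $A\ge1000$ be an absolute constant, to be fixed in part 4. Other constants may depend on $A$ unless we say otherwise. The constant $c_0\le1/(2A)$ is chosen last. Put
$$\epsilon=\delta/A,\qquad P=\pi/\epsilon,\qquad y_0=\phi(0),\qquad F(\zeta)=\phi(e^{i\epsilon\zeta}),\qquad\zeta=\xi+i\eta.$$
The function $F$ maps the half-strip $0<\xi<P$, $\eta>0$ univalently into $\mathbb H$, and it is real on the vertical sides. Bieberbach's inequality gives
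$$|F''/F'|\le4/\min(\eta,P).\tag{3}$$

**1. The route.** Let $\xi_0\in(0,P)$ maximize $\operatorname{Im}F(\xi+60i)$, and put $p_1=F(\xi_0+60i)$. By the maximum principle,
$$\operatorname{Im}F<\operatorname{Im}p_1\quad\text{for }\eta>60.\tag{4}$$
On the line $\eta=60$, the derivative $F'$ is real at $\xi_0$ and imaginary at $0$ and $P$. So (3) implies $20<\xi_0<P-20$.

Take the polygonal line with successive vertices
$$(\xi_0,59),\ (\xi_0,A),\ (10,A),\ (10,A+10),\ (P-10,A+10),\ (P-10,A+20),\ (10,A+20).$$
It has three horizontal *lanes*. Smooth its corners in a fixed way, within distance $4$ of each vertex and with curvature at most $1/2$. Let $s\in[-1,L]$ be arc length, with $s=0$ at $(\xi_0,60)$, and let $n\in[-1,1]$ be the normal coordinate. These coordinates describe an embedded band, and $L\le C/\epsilon$.

Let $\mathcal U$ be the set of real even trigonometric polynomials $u$ in $\epsilon\xi$ of degree less than $2m$ with $|u|\le A/10$. By Bernstein's inequality, $|u'|$ and $|u''|$ are at most $1/(2A)$. Fix a smooth function $\kappa(\eta)$ that equals $0$ for $\eta\le100$ and $1$ for $\eta\ge A/2$, with $0\le\kappa'\le5/A$.

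For $u\in\mathcal U$, displace the band by the diffeomorphism $\zeta\mapsto\zeta+i\kappa(\eta)u(\xi)$, and then apply $F$. We call the result the *tube*, and keep $(s,n)$ as coordinates on it. Let $\lambda=|F'|$ be its local scale. By (3), $\lambda$ varies by a bounded factor over unit distances in $(s,n)$. Also by (3), the parametrization of the tube has first and second derivatives $O(\lambda)$, and its inverse has derivative $O(1/\lambda)$. These bounds are uniform in $\phi,u,m,\epsilon$.

**2. Following the route.** On the tube put
$$\Phi=s-Bn^2,\qquad\nu=\nabla\Phi/|\nabla\Phi|,$$
where the gradient is taken in the plane of the tube. Then $\lambda|\nabla\Phi|\ge c\sqrt{1+4B^2n^2}$, with $c$ independent of $B$. We will choose a large $B$, then a small $r$, then a much smaller $\tau$.

We construct successive chains whose tips $p$ satisfy the following conditions, with $t=\tau\lambda(p)$.

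- (a) The point $p$ lies in the tube, with $\Phi(p)\ge0$ and $|n(p)|\le1/2$.
- (b) Every point of the tube outside $D$ has $\Phi\le\Phi(p)+\tau^{3/2}$.
- (c) The inner unit normal $\nu_0$ of $D$ at $p$ satisfies $|\nu_0-\nu(p)|\le1/10$, and $D$ contains the open disc with center $w_0=p+t\nu_0$ and radius $t$.

Start with the single neuron whose tip is $p_1$. Its domain is $0<\operatorname{Im}w<\operatorname{Im}p_1$. The conditions hold by (4), with $\nu_0=\nu(p_1)=-i$.

Suppose that they hold and that $s(p)\le L-2$. Put
$$\rho=r\lambda(p),\qquad a=p+\rho\,\nu(p),\qquad Q(w)=\frac{\rho^2-|w-a|^2}{2\rho}.$$
For small $r$, the disc $|w-p|\le2\rho$ lies in the tube. On it, Taylor's formula gives
$$Q(w)\le\frac{\Phi(w)-\Phi(p)}{|\nabla\Phi(p)|}\le Q(w)+\frac{|w-p|^2}{\rho}.\tag{5}$$
By Lemma 1, $S=S(w_0)$ lies within $27t<\rho$ of $p$. Let $q$ be a point of $S$ nearest to $a$. Then $Q(q)\ge Q(w_0)\ge t/2$. So $q$ is a boundary point of $S$ other than $p$, and $S(q)=S$. Extend the chain to $q$.

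We check the three conditions for $q$. From $p$ to $q$, the coordinates change by at most $C_1\tau$, while (5) gives
$$\Phi(q)-\Phi(p)\ge c_1\tau\sqrt{1+4B^2n(p)^2}.\tag{6}$$
Here $c_1,C_1$ do not depend on $B,r,\tau$. Consequently
$$B\big(n(q)^2-n(p)^2\big)\le\tau\big(C_1-2c_1B|n(p)|\big).$$
Take $B=2C_1/c_1$, and require $C_1\tau\le1/4$. If $|n(p)|\ge1/4$, then $|n|$ does not increase. Otherwise $|n(q)|\le1/2$. This proves (a).

On $S$ we have $\Phi\le\Phi(q)+O(\tau^2)$, by (5) and the maximality of $Q(q)$. Together with the old condition (b), this proves the new one.

By (5) and the old condition (b), the closed disc $\{Q\ge Q(q)\}$ lies in the old domain $D$. Its interior misses $S$, so it lies in the new domain. Its radius is at least $\rho/2$, and its inner normal at $q$ is $\nu(p)+O(\tau)=\nu(q)+O(\tau)$. This proves (c).

We obtain chains $h_1,h_2,\dots$ with tips $p_1,p_2,\dots$. By (6), they reach the end of the tube in $O(1/\epsilon)$ steps.

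**3. Continuous dependence.** The nearest point $q$ is unique. Indeed, suppose that there were two. By Jørgensen's theorem, the geodesic of $D$ joining them would lie in $\{Q\ge Q(q)\}$. Since $h(S)$ is a half-plane bounded below by a horizontal line, this geodesic would pass through the interior of $S$. But the only local maximum of $Q$ is $a\notin S$.

A unique maximizer on a continuously varying compact set varies continuously. By induction, the weights of $h_i$ depend continuously on $u$.

If $h_{i+1}$ is the normalization of $\tanh(Kh_i+l)$, define $h_{i+\sigma}$, for $0<\sigma<1$, as the normalization of $\tanh(\sigma(Kh_i+l))$. It tends to $h_i$ as $\sigma\to0$, and its domain lies between those of $h_{i+1}$ and $h_i$. Assign to it the *progress* $(1-\sigma)\Phi(p_i)+\sigma\Phi(p_{i+1})$. By (6), progress is strictly increasing.

For $\theta\in[\pi/4,3\pi/4]$, let $h=h_{u,\theta}$ be the chain whose progress equals the coordinate $s$ at $\xi=\theta/\epsilon$ on the third lane. It has length $O(1/\epsilon)$ and depends continuously on $(u,\theta)$.

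**4. The response to $u$.** Consider any of our chains, interpolated or not, that has completed the second lane. Let $\Psi:\Omega\to\mathbb D$ be conformal, with $\Psi(y_0)=0$ and $\Psi'(y_0)>0$. Put $G=-\log|\Psi|$ and $g=G\circ F$.

Let $U$ be the real part of the polynomial in $e^{i\epsilon\zeta}$ for which $U(\xi+2Ai)=u(\xi)$. Szegő's inequality says that a polynomial $Y$ of degree $d$ satisfies $\max|Y'|\le d\max|\operatorname{Re}Y|$ on the unit circle. It follows that for $\eta\ge0$,
$$|\nabla U|\le2m\epsilon\,(A/10)\,e^{4mA\epsilon}\le1/(2A).$$
In particular, $|U-u|\le1$ for $0\le\eta\le2A$.

Put $v=\eta-A-30-U$ and $W=\{\eta>0,\ v>0\}$. The region $W$ lies above a smooth graph that is within $1$ of $\eta=A+30+u(\xi)$. It contains $\{\eta\ge2A\}$, and its closure misses the displaced band. By (4) and symmetry, $F(\overline W)\subset\Omega$.

Let $\mu=\max_{\partial W}g$. The maximum principle gives
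$$0\le g-\epsilon v\le\mu\ \text{ on }W,\qquad G\le\mu\ \text{ on }\Omega\setminus(F(W)\cup\{y_0\}).\tag{7}$$
At a point $\zeta_*\in\partial W$ where $g=\mu$, the tangential derivative of $g$ vanishes. By (7), its inner normal derivative lies between $0$ and $\epsilon|\nabla v|$. Hence $|\nabla g(\zeta_*)|\le2\epsilon$.

By symmetry we may assume $0\le\operatorname{Re}\zeta_*\le P$. Consecutive tips differ by at most $1/4$ in $s$, so some tip on the second lane has its preimage within $30$ of $\zeta_*$. Tips lie outside $\Omega$. Thus (3) gives $\operatorname{dist}(F(\zeta_*),\partial\Omega)\le C|F'(\zeta_*)|$, and (2) gives $\mu\le C\epsilon$. These two constants *do not depend on $A$*.

Write $\Psi(\phi(z))=ze^{\Lambda}$, with $\Lambda$ real for real $z$. At $z=e^{i\epsilon\zeta}$ we have $\operatorname{Re}\Lambda=\epsilon\eta-g$. By (7), on $W$,
$$\operatorname{Re}\Lambda=\epsilon(A+U+X),\qquad|X|\le C_2,\tag{8}$$
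where $C_2$ does not depend on $A$. We now fix $A=\max(1000,30C_2)$.

**5. The response to $\theta$.** Put $b=-h(y_0)$. By uniqueness of the Riemann map, $j\circ\Psi=(h+b)/(1+bh)$. Equivalently,
$$\frac12\Big(\Psi+\frac1\Psi\Big)=b+\frac{1-b^2}{h+b}.\tag{9}$$
We claim that for $h=h_{u,\theta}$,
$$b=\cos\theta+O(\epsilon\log(1/\epsilon)).\tag{10}$$

Write $h_{u,\theta}=h_{i+\sigma}$, and first consider $h_i$. Its tip and its point $w_0$ correspond to $\xi=\theta/\epsilon+O(1)$. From the preimage of $w_0$, move forward along the displaced band, increasing $s$ by $B+3$ with $n$ fixed. Then move vertically upward.

We have $\Phi(w_0)\ge\Phi(p)+c\tau$. By (b), all removed horodiscs lie where $\Phi\le\Phi(p)+\tau^{3/2}$, and hence where $s\le\Phi(p)+B+1$. So $F$ maps a neighborhood of fixed radius of our path into $\Omega$.

By (7), $|\operatorname{Re}\Lambda|\le C\epsilon$ on this neighborhood and on $\{\eta\ge2A\}$. Therefore $|d\Lambda/d\zeta|\le C\epsilon/\eta$ along the path and along the line $\eta=1/\epsilon$. Integrate from $\zeta=i/\epsilon$, where $\Lambda$ is real, first along that line and then back along the path. This gives
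$$\Psi(w_0)=e^{i\theta}+O(\epsilon\log(1/\epsilon)).$$

The right side of (9) maps $S(w_0)$ onto a disc of diameter $(1-b^2)/M(w_0)$ tangent to $\mathbb R$ at $b$. Since $S(w_0)$ lies in the tube, (7) bounds the imaginary part of the left side there by $\sinh\mu$ in absolute value. So this diameter is $O(\epsilon)$. Evaluating (9) at $w_0$ proves (10) for $h_i$.

In particular $|b|<0.9$, so the next neuron has $K=\pi/(2M(w_0))=O(\epsilon)$. The normalized neuron that turns $h_i$ into $h_{i+\sigma}$ fixes $\pm1$, and the logarithm of its derivative is $2K$-Lipschitz. It is therefore within $O(\epsilon)$ of the identity on $[-1,1]$. So (10) also holds for $h_{u,\theta}$.

**6. Exact cancellation.** Let $V_m$ be the de la Vallée Poussin operator. It produces trigonometric polynomials of degree less than $2m$, preserves evenness and the harmonics of order at most $m$, and has norm at most $3$. Consider the continuous map
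$$(u,\theta)\longmapsto\big(-V_m[X(\cdot+2Ai)],\ \theta+b\big).$$
By (8) and (10), for small $c_0$ it maps the compact convex set $\mathcal U\times[\pi/4,3\pi/4]$ into itself. Brouwer's theorem gives a fixed point.

At this point $b=0$, so $h=j\circ\Psi$. Moreover, $U+X$ has no harmonics of order at most $m$ on the line $\eta=2A$. Hence $R=\Lambda-\delta$, which is holomorphic for $|z|\le e^{-2\delta}$, vanishes to order at least $m$ at $0$. By (8), $|\operatorname{Re}R|<\delta$. Schwarz's lemma, applied to $\tan(\pi R/(4\delta))$, gives the stated bound. Q.E.D.

**Proof of Theorem 2.** Put $\delta=C_0/N$ and $m=\lfloor c_*\min(\alpha-1,1)N\rfloor$, where $c_*$ is a small absolute constant. Let
$$\omega(z)=z\exp\big(\delta(1-z^{2m})\big).$$
Then $\omega(\pm1)=\pm1$, and $|\omega'-1|\le Cm\delta$ on $\overline{\mathbb D}$. So $\omega$ is univalent in $\mathbb D$, and
$$2\log\frac{1+\omega(z)}{1-\omega(z)}=2\log\frac{1+z}{1-z}+O(m\delta).$$
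For small $c_*$, these values lie in the strip $|\operatorname{Im}u|<\pi\alpha$, and $m\delta\le c_0$. Hence Lemma 2 applies to
$$\phi(z)=\psi\Big(2\log\frac{1+\omega(z)}{1-\omega(z)}\Big).$$
For real $|z|\le e^{-2\delta}$ we obtain
$$2f(\phi(z))-1=j\big(ze^{\delta-\delta z^{2m}}\big),\qquad h(\phi(z))=j\big(ze^{\delta+R(z)}\big).$$
The function $j$ is Lipschitz on $\mathbb R$, and $e^{2m\delta}$ is bounded. So these two expressions differ by at most $C|z|^{m+1}$. This proves the first assertion for $h_N=(1+h)/2$.

The function $\omega$ maps $(-1,1)$ onto itself, with $|\omega(z)|\ge|z|$. On a compact interval where $0<f<1$, we have $j(\omega(z))=2f-1$, so $|z|\le|\omega(z)|\le r$ for some $r<1$ independent of $N$. For large $N$, the error there is at most $Cr^m$. Q.E.D.

**Proof of Theorem 3.** We may assume that $N$ is large. Apply Lemma 2 to $\phi(z)=\psi\big(2\log\frac{1+z}{1-z}\big)$, with $m=1$ and $\delta=C_0/N$. Since $2f(\phi(z))-1=j(z)$, the functions $h$ and $2f-1$ differ by $O(\delta)$ between the points $\phi(\pm e^{-2\delta})$. At these points both are within $O(\delta)$ of $\pm1$. Both are monotone with values in $[-1,1]$, so the estimate holds on the whole line. Q.E.D.

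**Proof of the Corollary.** The function $s_0$ maps the strip $|\operatorname{Im}u|<\pi$ conformally onto $\mathbb C_{(0,1)}$. So a sigmoid has index at least $1$ exactly when its inverse is univalent on $\mathbb C_{(0,1)}$. Such an inverse sends non-real points to non-real points.

Thus, if the composition $f$ is not constant, its inverse is univalent on $\mathbb C_J$, where $J=(\inf f,\sup f)$. After a linear change of the output, Theorem 3 applies. Q.E.D.

**Proof of Theorem 4.** We use a four-point inequality of Grunsky type for which the target function is extremal. Let $h$ have a small error $\varepsilon$. Its inverse $g$ is then within $C\varepsilon$ of $g_*(x)=x/\sqrt{1-x^2}$ on $[-1/2,1/2]$.

1. By the mean value theorem, there are $a\in[0.4,0.5]$ and $b\in[0.1,0.2]$ such that
$$g'(x)+g'(-x)\le2g_*'(x)+C\varepsilon\quad\text{for }x=a,b.$$
Put $(x_1,\dots,x_4)=(-a,-b,b,a)$ and $(e_1,\dots,e_4)=(1,-1,-1,1)$. Define
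$$\Gamma(g)=\sum_{p,q}e_pe_q\log\frac{g(x_p)-g(x_q)}{x_p-x_q},$$
with derivatives on the diagonal. Since $g_*$ is odd and
$$\frac{g_*(x)^2-g_*(y)^2}{x^2-y^2}=\frac1{(1-x^2)(1-y^2)},$$
we have $\Gamma(g_*)=0$. The choice of $a,b$ and the inequality of arithmetic and geometric means give $\Gamma(g)\le C\varepsilon$.

2. The quantity $\Gamma$ is additive along the chain. Since $\sum e_p=0$, fractionally-linear maps contribute nothing. A $\tanh$ with arguments $u_1,\dots,u_4$ contributes
$$-\sum_{p,q}e_pe_q\,k(u_p-u_q)=\int_0^\infty\Big|\sum_pe_p\exp(i\xi u_p)\Big|^2\frac{2\,d\xi}{\xi(e^{\pi\xi}-1)}.\tag{11}$$
This follows from the product formula for $\sinh$ and the identity
$$\log(1+t^2/\beta^2)=\int_0^\infty2(1-\cos\xi t)\,e^{-\beta\xi}\,\frac{d\xi}{\xi}.$$

The same additivity with coefficients $(1,0,0,-1)$ shows that the sum of $2k(u_4-u_1)$ over all neurons equals
$$\log\frac{4a^2\,g'(a)g'(-a)}{(g(a)-g(-a))^2}\le C.$$
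So $|u_4-u_1|\le C_3$ for every neuron.

3. Put $d=(u_2-u_1)^2+(u_4-u_3)^2$. In (11), translate the $u_p$ so that $u_2+u_3=0$, and take the real part of the sum. We have $\cos s-\cos t\ge(t-s)^2/3$ for $0\le s\le t\le1$. So the sum has modulus at least $\xi^2d/3$ for $\xi\le1/C_3$. Hence the $i$-th neuron contributes at least $cd_i^2$ to $\Gamma(g)$.

4. We have $\chi(x)=(a+b)^2/(4ab)$ and $g_*(a)/g_*(b)\ge1.05\,a/b$. Therefore $\log\chi(g(x))-\log\chi(x)\ge c$. Rescalings preserve $\chi$, and by (1) the $i$-th neuron changes $\log\chi$ by at most $d_i/6$. Thus $\sum d_i\ge c$, and
$$C\varepsilon\ge\Gamma(g)\ge c\sum_{i=1}^Nd_i^2\ge\frac cN.$$
Q.E.D.
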